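# Tweedie's formula under unknown publication bias when the means depend on their standard errors

Claude

*Autonomous unpublished manuscript*

**Summary.** When estimates of unequal precision are reported selectively, the imprecise ones tend to look larger. The same pattern arises without selection if the true means depend on the standard errors. We show that the two explanations can be separated with no parametric model for either. The means have an unknown bounded shape whose location and scale are unknown functions of the standard error, and each unit is reported with a probability that is an unknown function of its z-score. The reported data identify all four unknowns, the last up to a constant factor, whenever the ratio of scale to standard error takes infinitely many values. We then construct the "Selection-Adjusted Location–scale Tweedie" (SALT) estimator. It recovers the shape and the selection function, in weak norms, at the rate $n^{-1/2+\epsilon}$, even if insignificant results are never reported. For location and scale functions of smoothness $\alpha\ge1$, its regret against Tweedie's oracle is of order $n^{-2\alpha/(2\alpha+1)}$. This order cannot be improved even when the shape and the selection function are known.

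**Keywords:** empirical Bayes, heteroscedasticity, identification, minimax regret, publication bias, small-study effects, Tweedie's formula

## 1. Introduction

Consider estimating means $\mu_1,\dots,\mu_n$ from normal summary statistics $X_1,\dots,X_n$ with known standard errors $\sigma_1,\dots,\sigma_n$. Tweedie's formula (Robbins, 1956) expresses the Bayes rule through the marginal density of the data. It underlies much of nonparametric empirical Bayes estimation (Brown and Greenshtein, 2009; Jiang and Zhang, 2009), and Efron (2011) advocated it as a remedy for selection bias. Fu, James and Sun carried this programme to heteroscedastic data with their NEST estimator, which exploits the smooth variation of the marginal density with $\sigma$.

Their theory assumes that every unit is observed and that $\mu_i$ is independent of $\sigma_i$. In collections of published studies both assumptions are doubtful. Insignificant results go unreported, and investigators who expect small effects run large studies. We therefore consider a population of units obeying

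$$X\mid\mu,\sigma\sim N(\mu,\sigma^2),\qquad \mu=m(\sigma)+s(\sigma)\theta,\qquad \theta\sim G, \tag{1.1}$$

where $\theta$ is independent of $\sigma$, the shape $G$ has mean 0 and variance 1, and $s>0$. A unit is seen only if it is reported, and

$$\mathbb P(\text{reported}\mid X,\mu,\sigma)=p(X/\sigma). \tag{1.2}$$

All of $G,m,s,p$ are unknown, as is the number of unreported units.

Each half of this model has been studied. Chen (2026) developed empirical Bayes estimation under (1.1) without selection and obtained the minimax regret up to logarithmic factors. Ignatiadis and Kankanala (2026) give a Bayesian treatment. Andrews and Kasy (2019) proved that $p$ and the prior are identified under (1.2), provided that $\mu$ is independent of $\sigma$ and the support of $\sigma$ contains an interval. Their alternative route requires replication studies. Other work takes $p$ to be parametric (Hedges, 1992; Vu and Faridani, 2026) or constant on a known set (Chen, Guan, van Zwet and Ignatiadis, 2025).

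Combining the halves raises a basic difficulty. Selection is detected through an association between $X$ and $\sigma$ (Egger et al., 1997), and (1.1) allows that association to be real. This confounding is the standard objection to funnel-plot corrections (Lau et al., 2006). For normal $G$ the objection is exactly right, as Remark 1 shows.

We prove that the confounding disappears for every bounded shape. First, the whole model is identified, with no condition on $p$ except that something is reported. Second, $G$ and $p$ can be estimated at a nearly parametric rate when $m$ and $s$ are merely Lipschitz. Third, not knowing $G$ and $p$ leaves the order of the minimax regret unchanged. For bounded shapes, the last result also has none of the logarithmic factors in the known bound without selection.

Several ideas are borrowed. Cancelling an unknown common factor by cross-multiplication, with common zeros as the obstruction, comes from blind channel identification (Xu et al., 1995). Recovering a change of measure from a positive eigenfunction is familiar from Ross (2015). We also use the multiscale fitting criterion of Nemirovski (1985), and Hermite approximation as in Chen and Wu (2026). The main new steps are a finiteness theorem for the common complex zeros of the marginal densities (Lemma 1) and the stability inequality it yields (Proposition 1).

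Section 2 gives the identification theorem and the estimator. Section 3 states the rates and outlines the argument. Section 4 discusses limitations, and Section 5 contains the proofs.

## 2. Tweedie's Formula for Reported Units

### 2.1. The oracle and its identification

We condition on the standard errors of the reported units, which are then independent. An extra factor in (1.2) depending on $\sigma$ alone would therefore change nothing. Put

$$Z=X/\sigma,\qquad \xi(\sigma)=(a(\sigma),t(\sigma))=\left(\frac{m(\sigma)}{\sigma},\frac{s(\sigma)}{\sigma}\right),\qquad u=\mu/\sigma=a+t\theta .$$

Let $\phi$ be the standard normal density and $\gamma=(G,p)$. The density of $Z$ before selection and its distribution function after selection are

$$f_{G,\xi}(z)=\int\phi(z-a-t\theta)\,dG(\theta),\qquad F_\gamma(z;\xi)=\frac{\int_{-\infty}^z p f_{G,\xi}}{\int_{-\infty}^{\infty} p f_{G,\xi}} .$$

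Given $(X,\sigma)$, being reported carries no information about $\mu$ (Dawid, 1994). The optimal rule is thus still Tweedie's formula:

$$\delta_i^\pi=\sigma_i\,\delta_{G,\xi(\sigma_i)}(Z_i),\qquad \delta_{G,\xi}(z)=z+\frac{f_{G,\xi}'(z)}{f_{G,\xi}(z)}=\mathbb E(u\mid Z=z). \tag{2.1}$$

However, the density in (2.1) is no longer the density of the data. Our first theorem says that the data determine it.

**Theorem 1 (Identification).** *Let $G$ have compact support, and let $p$ be measurable and not almost everywhere zero. Let $S_0$ be a set of standard errors on which $\xi$ is bounded and $t$ takes infinitely many values. Suppose that another model $(\tilde G,\tilde m,\tilde s,\tilde p)$ of the form (1.1)–(1.2), with $\tilde G$ compactly supported, gives the same reported distribution at every $\sigma\in S_0$. Then $\tilde G=G$, $(\tilde m,\tilde s)=(m,s)$ on $S_0$, and $\tilde p$ is almost everywhere a constant multiple of $p$.*

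For continuous $m$ and $s$ on a compact interval of positive standard errors, the only excluded case is $s(\sigma)\propto\sigma$.

**Remark 1.** Neither this exclusion nor the boundedness of $G$ can simply be dropped. Take $p(z)=\min(1,e^{-z})$ and $\tilde p(z)=\min(1,e^{z})$. Then

$$p(z)\phi(z-u)=\tilde p(z)\,e^{1/2-u}\phi(z-u+1).$$

So the data are unchanged if $p$ is replaced by $\tilde p$ while the law of $u$ is tilted by $e^{-u}$ and shifted by $-1$. The oracle changes by $-\sigma$. The new laws again form a location–scale family if $t$ is constant, and also, for arbitrary $t$, if $G$ is normal or gamma. In particular, the usual normal random-effects model is an unidentified case.

### 2.2. Estimating the shape and the selection function

Let the standard errors lie in $S=[\sigma_l,\sigma_u]\subset(0,\infty)$. Fix constants $M,z_0\ge1$, $p_0\in(0,1]$ and $B\ge2$, and define two parameter sets.

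- $\Gamma$ consists of the pairs $(G,p)$ in which $G$ is a standardized distribution on $[-M,M]$ and $p:\mathbb R\to[0,1]$ is measurable with $p\ge p_0$ on $[z_0,\infty)$.
- $\mathcal X$ consists of the $B$-Lipschitz functions $\xi:S\to\Xi_0=[-B,B]\times[1/B,B]$ with $\max t-\min t\ge1/B$.

Thus $p$ need not be monotone or continuous, and it may vanish on all of $(-\infty,z_0)$.

Sort the units by standard error, and split them into the odd-indexed fold $\mathcal I_1$ and the even-indexed fold $\mathcal I_2$. Let

$$\Lambda(\gamma,\xi)=\sup_z\max_I\ |I|^{-1/2}\Big|\sum_{i\in I}\big\{\mathbb 1(Z_i\le z)-F_\gamma(z;\xi(\sigma_i))\big\}\Big|,$$

where $I$ ranges over blocks of consecutive members of $\mathcal I_1$. The pilot estimator $(\hat\gamma,\hat\xi)$, with $\hat\gamma=(\hat G,\hat p)$, is any measurable choice in $\Gamma\times\mathcal X$ that comes within 1 of the infimum of $\Lambda$.

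### 2.3. Smoothing across standard errors

Let $J_{\gamma,\xi}$ map $v\in\mathbb R^2$ to the function $v\cdot\nabla_\xi F_\gamma(\cdot\,;\xi)$. Let $J^+_{\gamma,\xi}$ be its least squares left inverse in $L^2[z_0,z_0+1]$, which Section 5.5 shows to be uniformly bounded. For $i\in\mathcal I_2$, form

$$Y_i=\hat\xi(\sigma_i)+J^+_{\hat\gamma,\hat\xi(\sigma_i)}\big\{\mathbb 1(Z_i\le\cdot)-F_{\hat\gamma}(\cdot\,;\hat\xi(\sigma_i))\big\}.$$

Given a smoothness $\alpha\ge1$, put $h=n^{-1/(2\alpha+1)}$. Fit a polynomial of degree $\lceil\alpha\rceil-1$ by least squares to the $Y_i$ with $|\sigma_i-\sigma|\le h$. Let $\check\xi(\sigma)$ be the fitted value at $\sigma$, projected onto $\Xi_0$. The SALT estimator is

$$\hat\delta_i=\sigma_i\,\delta_{\hat G,\check\xi(\sigma_i)}(Z_i),\qquad i=1,\dots,n.$$

## 3. Asymptotic Properties of SALT

### 3.1. Asymptotic setup

**Assumption 1.** *$\gamma\in\Gamma$ and $\xi\in\mathcal X$.*

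**Assumption 2.** *Every subinterval of $S$ of length $\ell\ge n^{-1/2}$ contains between $n\ell/B$ and $Bn\ell$ of the $\sigma_i$.*

For large $B$, Assumption 2 holds with probability tending to one if the reported standard errors have a density bounded away from zero and infinity. Let $\mathcal X_\alpha$ contain the members of $\mathcal X$ with Hölder-$\alpha$ norm at most $B$. We take $B$ large enough that $\sigma\mapsto(0,1+\sigma-\sigma_l)$ satisfies all the constraints defining $\mathcal X_\alpha$ strictly.

The regret of a rule $\boldsymbol\delta$ is

$$\mathcal R(\boldsymbol\delta)=\frac1n\sum_i\mathbb E\big\{(\delta_i-\mu_i)^2-(\delta^\pi_i-\mu_i)^2\big\}=\frac1n\sum_i\mathbb E(\delta_i-\delta_i^\pi)^2 .$$

Write $V(z)=e^{z^2/8}$ and $\|b\|_V=\sup_{z\in\mathbb R}|b(z)|/V(z)$. With $\Xi_2=[-2B,2B]\times[0,2B]$, we measure the error in $\gamma$ by

$$d(\gamma,\tilde\gamma)=\sup_{\xi\in\Xi_2}\Big\{\|f_{\tilde G,\xi}/f_{G,\xi}-1\|_V+\|F_{\tilde\gamma}(\cdot\,;\xi)-F_\gamma(\cdot\,;\xi)\|_\infty\Big\}.$$

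The first term compares the densities before selection. At $\xi=(0,0)$ the second involves only $p$ and $\tilde p$, and it controls the relative publication rates of intervals of z-scores.

Unless stated otherwise, constants $c,C$ depend only on $M,B,p_0,z_0,S,\alpha$ and on their subscripts.

### 3.2. Optimality of SALT

**Theorem 2.** *Under Assumptions 1 and 2, for every $\epsilon>0$, with probability at least $1-n^{-2}$,*

$$d(\gamma,\hat\gamma)\le C_\epsilon\, n^{-1/2+\epsilon}.$$

**Theorem 3.** *Let $\alpha\ge1$, let Assumption 2 hold, and let $n$ be sufficiently large.*

*(a) Uniformly over $\gamma\in\Gamma$, $\xi\in\mathcal X_\alpha$ and $\sigma\in S$,*

$$\mathcal R(\hat{\boldsymbol\delta})+\mathbb E|\check\xi(\sigma)-\xi(\sigma)|^2\le Cn^{-2\alpha/(2\alpha+1)} .$$

*(b) For each $\gamma\in\Gamma$, every rule $\boldsymbol\delta$, including rules that use the true $\gamma$, satisfies*

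$$\sup_{\xi\in\mathcal X_\alpha}\mathcal R(\boldsymbol\delta)\ge c_\gamma\, n^{-2\alpha/(2\alpha+1)} .$$

In particular, the true small-study effect $m(\sigma)$ is estimable at the ordinary rate of nonparametric regression.

The upper bounds rest on two deterministic propositions. Let $(\gamma,\xi)$ satisfy Assumption 1, let $\tilde\gamma\in\Gamma$, and let $\tilde\xi$ be *any* function from $S$ to $\Xi_1=[-2B,2B]\times[1/(2B),2B]$. Write $f_\sigma,F_\sigma$ and $\tilde f_\sigma,\tilde F_\sigma$ for the quantities of the two models at $\sigma$, and put

$$b_\sigma=\frac{\tilde f_\sigma}{f_\sigma},\qquad \eta=\sup_\sigma|\tilde\xi(\sigma)-\xi(\sigma)|,\qquad \Delta=\sup_{\sigma,\sigma^*}\inf_{\lambda\in\mathbb R}\|b_\sigma-\lambda b_{\sigma^*}\|_V .$$

A change of selection function can conceal the difference between two models only if the ratios $b_\sigma$ are proportional to one another. The first proposition shows that near proportionality forces the models to be close.

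**Proposition 1.** $\ \eta+\sup_\sigma\|b_\sigma-1\|_V\le C\Delta$.

The second transfers this bound to the observable distance $\varrho=\sup_\sigma\|\tilde F_\sigma-F_\sigma\|_\infty$.

**Proposition 2.** *For every $\kappa\in(0,1)$, $\ \eta+d(\gamma,\tilde\gamma)\le C_\kappa\varrho^{1-\kappa}$.*

Proposition 2 first gives a crude rate for the pilot. We then project out the error in $\hat\xi$, average over $\sigma$ and apply the proposition again, which yields Theorem 2. The remaining error in $\hat\gamma$ is negligible in the smoothing step.

## 4. Scope of the Results

Proposition 1 is proved by compactness, so the constants are not explicit. In view of Remark 1, they should be expected to be large when $G$ is nearly normal. The pilot solves a nonconvex problem, and we make no claim about its computation. Theorem 1 relaxes the independence assumption of Andrews and Kasy (2019), but their theorem, like that of Chen (2026), allows unbounded priors. We do not know whether the normal and gamma laws are the only unbounded shapes for which identification fails.

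## 5. Proofs

Write $L=f/\phi=\int e^{zu-u^2/2}dG$. For bounded $\xi$ and bounded support, $L$ is entire and $|L(z)|\le e^{C|\operatorname{Re}z|}$. On the real line $|\log L|\le C(1+|z|)$, and each partial derivative of $L$ in $(z,\xi)$ is $O(e^{C|z|})$. For $\gamma\in\Gamma$ we have $\int pf\ge c$, so each $\xi$-derivative of $F_\gamma$ is uniformly bounded.

We denote the endpoints of the support of $u$ by $u_\pm$. As $z\to\pm\infty$, the law of $u$ given $Z=z$ concentrates at $u_\pm$.

### 5.1. Three lemmas

**Lemma 1.** *Let $G$ have compact support. Let $\xi=(a,t)$ range over a bounded set on which $t$ takes infinitely many values. Then the entire functions $f_{G,\xi}$ have only finitely many common zeros.*

*Proof.* Put $W(w,t)=\int e^{w\theta-t^2\theta^2/2}dG(\theta)$. Then $f_{G,\xi}(z)=\phi(z-a)W(t(z-a),t)$ and $\partial_tW=-t\,\partial_w^2W$.

Suppose the set $\mathcal Z$ of common zeros is nonempty. The set

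$$\{(a,t)\in\mathbb C^2:\ W(t(z-a),t)=0\text{ for all }z\in\mathcal Z\}$$

is a proper analytic subset of $\mathbb C^2$ containing the given values of $\xi$. Only finitely many of its irreducible components meet a bounded set, so one component is a curve on which $t$ is not constant. This curve contains the graph of a function $a(t)$ that is holomorphic near some closed disc $|t-t_0|\le r$.

Take $z\in\mathcal Z$ with $|z|$ large. On the disc, define $w(t)=t\{z-a(t)\}$ and $\psi_k(t)=(\partial_w^kW)(w(t),t)$. Then $|w'|\ge|z|/2$ and

$$\psi_0=0,\qquad |\psi_k|\le C^ke^{C|z|},\qquad \psi_{k+1}=\frac{\psi_k'+t\psi_{k+2}}{w'}. \tag{5.1}$$

Let $A(r')=\sup_k|z|^{-k/2}\max_{|t-t_0|\le r'}|\psi_k(t)|$ and $\ell=8|z|^{-3/2}$. For $\ell\le r'\le r$, Cauchy's estimate and (5.1) give

$$A(r'-\ell)\le\frac2{|z|}\Big(\frac1{\ell|z|^{1/2}}+C|z|^{1/2}\Big)A(r')\le\tfrac12A(r').$$

Since $A(r)\le e^{C|z|}$, iterating $\lfloor r/\ell\rfloor$ times yields

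$$|\psi_k(t_0)|\le|z|^{k/2}\exp(-c|z|^{3/2})\quad\text{for all }k. \tag{5.2}$$

Now fix $w\in\mathbb C$ and expand $W(w,t_0)=\sum_k\psi_k(t_0)\{w-w(t_0)\}^k/k!$, where $|w-w(t_0)|\le C|z|$. For a large constant $C_1$, the terms with $k>C_1|z|$ sum to $o(1)$ as $|z|\to\infty$, by (5.1). By (5.2), the others sum to at most $\exp(C|z|\log|z|-c|z|^{3/2})$.

If $\mathcal Z$ were unbounded, $W(\cdot,t_0)$ would therefore vanish identically. This is impossible, since it is the Laplace transform of a nonzero measure. So $\mathcal Z$ is bounded and discrete, hence finite. ∎

The next lemma couples two levels $\xi=(a,t)$ and $\xi^*=(a^*,t^*)$ with $\rho=t/t^*\in(0,1)$. Let $Z=u+\varepsilon$ and $Z^*=u^*+\varepsilon^*$, where $u$ and $u^*$ share the same $\theta\sim G$, and the standard normal errors have correlation $\rho$. Given $(\theta,Z^*)$, the law of $Z$ is $N(a+\rho(Z^*-a^*),1-\rho^2)$. This transition defines an operator $T$ on densities that does not depend on $G$. The reverse transition is

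$$Kb(z)=\frac{T(bf_{G,\xi^*})(z)}{f_{G,\xi}(z)}=\mathbb E\Big[b\big(u^*+\rho(z-u)+\sqrt{1-\rho^2}\,N\big)\,\Big|\,Z=z\Big], \tag{5.3}$$

where $N$ is an independent standard normal variable.

**Lemma 2.** *Suppose that $|u|,|u^*|\le C_0$, $\rho\le\rho_0<1$, $|\log b(z)|\le C_0(1+|z|)$ and $\int bf_{G,\xi^*}=1$. Then $\|b-1\|_V\le C\|Kb-\lambda b\|_V$ for every real $\lambda$, where $C$ depends only on $C_0$ and $\rho_0$.*

*Proof.* A Gaussian integral gives $KV(z)\le C\exp\{\frac{4\rho^2}{3+\rho^2}\frac{z^2}{8}+C|z|\}$, so $KV\le V/2+C$. For $z$ in any fixed compact set, the transition density is uniformly bounded below on $[0,1]$.

Under these drift and minorization conditions, Harris' theorem (Hairer and Mattingly, 2011) provides an invariant law $\pi$ with $\pi(V)\le C$ and

$$\|K^j\psi-\pi(\psi)\|_V\le Cr^j\|\psi\|_V$$

for some $r<1$. The constants depend only on those in the two conditions. Summing over $j$ with $\psi=b-Kb$ gives $\|b-\pi(b)\|_V\le C\|b-Kb\|_V$. Since $\int bf_{G,\xi^*}=1$, the same bound holds for $\|b-1\|_V$.

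Finally, $(1-\lambda)\pi(b)=\pi(Kb-\lambda b)$, while $\pi(b)\ge c$ and $\|b\|_V\le C$. Hence $\|b-Kb\|_V\le C\|Kb-\lambda b\|_V$. ∎

**Lemma 3.** *Let $u$ be bounded and nondegenerate, and let $Z\mid u\sim N(u,1)$. Let $H$ be meromorphic with finitely many poles, real on $\mathbb R$, and satisfy $\|H\|_V<\infty$. Suppose that for some constants $c_0,c_1,c_2$ and all real $z$,*

$$H''(z)+\{2\mathbb E(u\mid z)-z\}H'(z)=c_0+\mathbb E\{(c_1+c_2u)(z-u)\mid z\}. \tag{5.4}$$

*Then $H$ is constant.*

*Proof.* The right side of (5.4) equals $D/L$, where $D$ is entire and $|D(z)|\le C(1+|z|)L(\operatorname{Re}z)$. The equation reads $(\phi L^2H')'=\phi LD$. So $\phi L^2H'$ has limits at $\pm\infty$. Both limits vanish, since otherwise $|H|$ would grow faster than $V$. Therefore $\int\phi LD=0$ and

$$L^2H'(z)=-\int_0^\infty e^{-zy-y^2/2}(LD)(z+y)\,dy=\int_0^\infty e^{zy-y^2/2}(LD)(z-y)\,dy .$$

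Both identities extend to complex $z$. Using the first for $\operatorname{Re}z\ge0$ and the second for $\operatorname{Re}z\le0$ gives

$$|L^2H'(z)|\le C(1+|z|)e^{C|\operatorname{Re}z|}. \tag{5.5}$$

On the real line $L(z\pm y)\le e^{Cy}L(z)$, so the same identities show that $H'$ is bounded there.

We claim that $H'$ is rational. We use three facts about entire functions of exponential type (Levin, 1980, Chapters I, III and V).

1. An entire quotient of two such functions has exponential type.
2. Such a function that is bounded on a line has completely regular growth. The indicator of its product with another such function is then the sum of the two indicators.
3. Such a function of type zero with polynomial growth on a line is a polynomial.

Choose a nonzero polynomial $Q$ for which $QH'$ is entire, and suppose $H'\not\equiv0$. By fact 1 and (5.5), $QH'$ has exponential type. Its indicator is nonpositive in both real directions. The function $L$ is bounded on the imaginary axis, so its indicator is zero in both imaginary directions. By fact 2 and (5.5), the indicator of $QH'$ is nonpositive in these directions too. An indicator is the support function of a compact convex set, so $QH'$ has type zero. Fact 3 proves the claim.

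Thus $H'(z)=\beta+\beta_1/z+O(z^{-2})$, with the same coefficients at $+\infty$ and $-\infty$. Divide (5.4) by $z$ and let $z\to\pm\infty$ to obtain $-\beta=c_1+c_2u_\pm$. Since $u_+\ne u_-$, we have $c_2=0$ and $c_1=-\beta$. The terms linear in $z$ now cancel in (5.4), and the same limits give $\beta u_\pm=c_0+\beta_1$. Hence $\beta=0$ and $D=c_0L$. The identity $\int\phi LD=0$ forces $c_0=0$, so $H'=0$. ∎

### 5.2. Proof of Theorem 1

Equality of the reported laws makes any two of the ratios $b_\sigma$ proportional on a set of positive measure. By analyticity, all the $b_\sigma$, $\sigma\in S_0$, are multiples of one meromorphic function $b$. We show that this property alone implies $b_\sigma=1$.

By (2.1), $(\log b)'(z)\to\tilde u_\pm(\sigma)-u_\pm(\sigma)$ as $z\to\pm\infty$, so these two differences do not depend on $\sigma$. It follows that $\tilde\xi$ is bounded and that $\tilde t$ takes infinitely many values.

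The poles of $b$ are common zeros of the $f_\sigma$, and its zeros are common zeros of the $\tilde f_\sigma$. Both sets are finite by Lemma 1. Since $b$ is a quotient of functions of exponential type, Hadamard's theorem gives $b(z)=R(z)e^{\beta z}$ with $R$ rational. Consequently $\beta$ is real, $R$ is positive on $\mathbb R$, and

$$\tilde u_\pm(\sigma)=u_\pm(\sigma)+\beta\quad\text{for all }\sigma\in S_0 .$$

Take $\sigma,\sigma^*$ with $t<t^*$. An increasing affine map between two supports is determined by their endpoints. The map taking $u^*$ to $u$ therefore also takes $\tilde u^*-\beta$ to $\tilde u-\beta$, so $T$ maps $\tilde f_{\sigma^*}(\cdot+\beta)$ to $\tilde f_\sigma(\cdot+\beta)$. Moreover,

$$\tilde f_\sigma(z+\beta)\propto R(z+\beta)\int e^{\beta u}\phi(z-u)\,dG,$$

and likewise at $\sigma^*$. Hence, for some $\lambda>0$,

$$R(z+\beta)\,\mathbb E(e^{\beta u}\mid Z=z)=\lambda\,\mathbb E\{e^{\beta u^*}R(Z^*+\beta)\mid Z=z\}.$$

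Let $R$ behave like a multiple of $z^k$ at infinity. In the representation (5.3), $R(Z^*+\beta)/R(z+\beta)\to\rho^k$ as $z\to\pm\infty$, and this ratio is dominated by $C(1+|N|)^{|k|}$. Thus $e^{\beta u_\pm}=\lambda\rho^ke^{\beta u^*_\pm}$. Since $u^*_+-u^*_->u_+-u_-$, we conclude that $\beta=0$.

Now $Kb_{\sigma^*}=b_\sigma$, which is a multiple of $b_{\sigma^*}$. Lemma 2 gives $b_{\sigma^*}=1$, so $\tilde f_\sigma=f_\sigma$ for every $\sigma\in S_0$. The laws of $\tilde u$ and $u$ therefore agree, and so do their means, variances and standardized shapes. Equality of the reported densities then gives $\tilde p\propto p$. ∎

### 5.3. Proof of Proposition 1

*Step 1: reduction to a bound on $\eta$.* Integrating $b_\sigma-\lambda b_{\sigma^*}$ against $f_\sigma$ shows that, for all $\sigma,\sigma^*$,

$$\Big\|b_\sigma-\frac{b_{\sigma^*}}{\int b_{\sigma^*}f_\sigma}\Big\|_V\le C\Delta. \tag{5.6}$$

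If $t(\sigma)<t(\sigma^*)$, the operator $T$ of the true model maps $\tilde f_{\sigma^*}$ to $f_{\tilde G,\xi^\circ}$, where $\xi^\circ=\xi(\sigma)+\rho(\tilde\xi-\xi)(\sigma^*)$. Hence

$$b_\sigma-Kb_{\sigma^*}=\frac{f_{\tilde G,\tilde\xi(\sigma)}-f_{\tilde G,\xi^\circ}}{f_\sigma}, \tag{5.7}$$

and the right side has $V$-norm at most $C\eta$. Let $\sigma$ minimize $t$ and let $\sigma^*$ maximize it, so that $\rho\le1-B^{-2}$. Lemma 2 and (5.6) then give

$$\sup_\sigma\|b_\sigma-1\|_V\le C(\eta+\Delta). \tag{5.8}$$

It remains to prove $\eta\le C\Delta$. Suppose instead that there are pairs of models, indexed by $\nu$, with $\eta_\nu>0$ and $\Delta_\nu/\eta_\nu\to0$.

*Step 2: the two models merge.* Pass to a subsequence along which $G_\nu\to G$ and $\tilde G_\nu\to\tilde G$ weakly, $\xi_\nu\to\xi\in\mathcal X$ uniformly, and $\tilde\xi_\nu$ converges on a countable dense set $S_0\subset S$. Since $\Delta_\nu\to0$, the limiting ratios are proportional on $S_0$. By Section 5.2 they equal 1, and $\tilde G=G$.

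Fix $\sigma_0\in S_0$. The uniform exponential bounds give $\|b_{\nu,\sigma_0}-1\|_V\to0$, and (5.6) extends this uniformly to all $\sigma$. Since $f_\sigma$ has mean $a$ and variance $1+t^2$, each pair of models satisfies

$$\tilde a-a=\int(z-a)(b_\sigma-1)f_\sigma,\qquad (\tilde a-a)^2+\tilde t^2-t^2=\int(z-a)^2(b_\sigma-1)f_\sigma . \tag{5.9}$$

Thus $\eta_\nu\to0$.

*Step 3: linearization.* By (5.8), the functions $H_\nu=(b_{\nu,\sigma_0}-1)/\eta_\nu$ are bounded in $V$-norm. Along a further subsequence, $H_\nu/V\to H/V$ in the weak-star topology of $L^\infty$. By (5.6),

$$(b_{\nu,\sigma}-1)/\eta_\nu=H_\nu-\int H_\nu f_{\nu,\sigma}+o(1)$$

in $V$-norm, uniformly in $\sigma$.

For $j=0,1,2$, the functions $z^jVf_\sigma$ form a compact subset of $L^1$, and $z^jVf_{\nu,\sigma}$ converges to them in $L^1$ uniformly in $\sigma$. So (5.9) shows that $(\tilde\xi_\nu-\xi_\nu)/\eta_\nu$ converges uniformly to

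$$v(\sigma)=\Big(\operatorname{Cov}_\sigma\{Z,H(Z)\},\ \frac{\operatorname{Cov}_\sigma\{(Z-a)^2,H(Z)\}}{2t}\Big),$$

where covariances are taken under $f_\sigma$. As $\sup|v|=1$, the function $H$ is not almost everywhere constant.

Put $\bar H(\sigma)=\int Hf_\sigma$. Divide (5.7) by $\eta_\nu$ and pass to the limit. Whenever $t(\sigma)<t(\sigma^*)$, we obtain almost everywhere

$$H(z)-KH(z)=\bar H(\sigma)-\bar H(\sigma^*)+\{v(\sigma)-\rho v(\sigma^*)\}\cdot\mathbb E\{(1,\theta)(z-u)\mid z\}. \tag{5.10}$$

*Step 4: contradiction.* After multiplication by $f_\sigma$, every term of (5.10) other than the first is entire. So $H$ has a meromorphic version whose poles are common zeros of all the $f_\sigma$ with $t(\sigma)<\max t$. By Lemma 1 there are finitely many poles, and none is real.

Since $\xi$ is Lipschitz and $t$ is not constant, there is an interior point $\sigma$ where $\xi$ has a derivative $(\dot a,\dot t)$ with $\dot t\ne0$. Let $\sigma^*\to\sigma$ from the side on which $t$ is larger. Then $1-\rho\asymp|\sigma^*-\sigma|$ and

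$$\frac{u^*-u}{1-\rho}\to u-z_1,\qquad z_1=a-t\dot a/\dot t .$$

Taylor expansion in (5.3), with the tails controlled by $\|H\|_V<\infty$, gives for each real $z$

$$\frac{KH(z)-H(z)}{1-\rho}\to H''(z)+\{2\mathbb E(u\mid z)-z_1-z\}H'(z).$$

Both $\bar H$ and $v$ are smooth functions of $\xi(\sigma)$. The coefficients on the right of (5.10) are therefore $O(1-\rho)$, and after division by $1-\rho$ they converge along a subsequence. Translating both $z$ and $u$ by $z_1$ now yields (5.4). By Lemma 3, $H$ is constant, which contradicts Step 3. ∎

### 5.4. Proof of Proposition 2

For bounded nonnegative quantities, write $A\lessapprox A'$ if $A\le C_\kappa (A')^{1-\kappa}$ for every $\kappa\in(0,1)$. This relation is transitive. Let $P_j$ be the orthonormal Hermite polynomials in $L^2(\phi)$, and write $\|\cdot\|_2$ for the norm of that space. We begin with three estimates.

*(i) Hermite series.* Mehler's identity

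$$\sum_jr^jP_j(z)^2=(1-r^2)^{-1/2}e^{rz^2/(1+r)}$$

gives $|P_j(z)|+|P_j'(z)|\le C_\tau^{j+1}e^{\tau z^2}$ for every $\tau>0$. Let $D$ be a signed mixture of the functions $e^{zw-w^2/2}=\sum_jw^jP_j(z)/\sqrt{j!}$, with bounded support and bounded total variation. Its coefficients satisfy $|D_j|\le C^{j+1}/\sqrt{j!}$. If also $|D_j|\le C^{j+1}A$, then $|D_j|\le C^{j+1}A^{1-\kappa}(j!)^{-\kappa/2}$. Summation gives

$$\sup_z|D(z)|e^{-z^2/16}\lessapprox A. \tag{5.11}$$

*(ii) Polynomials on a half-line.* Every polynomial $Q$ of degree at most $k$ satisfies

$$\|Q\|_2^2\le C^{k+1}\int Q^2p\phi . \tag{5.12}$$

To see this, put $y=z_0+\sqrt k$ and $I=[y,2y]$. On $I$ we have $p\phi\ge C^{-k-1}$. Expansion in Legendre polynomials gives $\max_IQ^2\le(k+1)^2\int_IQ^2$. Chebyshev's bound on growth outside an interval gives

$$|Q(z)|\le(6+4|z|/y)^k\max_I|Q|\le6^ke^{\sqrt k|z|}\max_I|Q|.$$

Squaring and integrating against $\phi$ proves (5.12).

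*(iii) Integration by parts.* The reported laws have tails of order $O(e^{-z^2/3})$, so $|\tilde F_\sigma-F_\sigma|(z)\le C\varrho^{1-\kappa}e^{-\kappa z^2/3}$. If $|\psi|+|\psi'|\le Ae^{\kappa z^2/6}$, it follows that

$$\sup_{y\le\infty}\Big|\int_{-\infty}^y\psi\,d(\tilde F_\sigma-F_\sigma)\Big|\le C_\kappa A\varrho^{1-\kappa}. \tag{5.13}$$

We now show that $\Delta\lessapprox\varrho$. Fix $\sigma,\sigma^*$, and let $q_\sigma=\int pf_\sigma$ and $\tilde q_\sigma=\int\tilde p\tilde f_\sigma$. These numbers lie in $[c,1]$. For every polynomial $Q$,

$$\tilde q_{\sigma^*}\int Q\tilde L_\sigma\,d\tilde F_{\sigma^*}=\tilde q_\sigma\int Q\tilde L_{\sigma^*}\,d\tilde F_\sigma .$$

Replace $\tilde F$ by $F$ on both sides and use (5.13). If $Q$ has degree at most $k$, the result is

$$\Big|\int QD\,p\phi\Big|\le C_\kappa^{k+1}\varrho^{1-\kappa}\|Q\|_2,$$

where

$$D=L_{\sigma^*}\tilde L_\sigma-\lambda L_\sigma\tilde L_{\sigma^*},\qquad \lambda=\frac{\tilde q_\sigma q_{\sigma^*}}{\tilde q_{\sigma^*}q_\sigma}.$$

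The function $D$ is a mixture of the kind in (i). Take $Q$ to be its Hermite truncation of degree $k$, so that $\|D-Q\|_2\le C^{k+1}/\sqrt{k!}$. Writing $Q^2=QD+Q(Q-D)$ in (5.12) gives

$$\|D\|_2\le C_\kappa^{k+1}\big(\varrho^{1-\kappa}+1/\sqrt{k!}\big).$$

Choose the least $k$ with $k!\ge\varrho^{-2}$, or let $k\to\infty$ if $\varrho=0$. Since $k=o(\log(1/\varrho))$ as $\varrho\to0$, we get $\|D\|_2\lessapprox\varrho$. Now $D/(L_\sigma L_{\sigma^*})=b_\sigma-\lambda b_{\sigma^*}$, so (5.11) yields $\Delta\lessapprox\varrho$. By Proposition 1,

$$\eta+\sup_\sigma\|b_\sigma-1\|_V\le C\Delta\lessapprox\varrho. \tag{5.14}$$

It remains to bound $d(\gamma,\tilde\gamma)$. Fix $\sigma$. By (5.14), $|f_{\tilde G,\xi(\sigma)}-f_\sigma|\le C\Delta Vf_\sigma$. After translation by $a(\sigma)$, the function $(f_{\tilde G,(0,t)}-f_{G,(0,t)})/\phi$ thus has $L^2(\phi)$ norm at most $C\Delta$ when $t=t(\sigma)$. Its Hermite coefficients are $t^j\int\theta^jd(\tilde G-G)/\sqrt{j!}$. For any other $t\in[0,2B]$ they are therefore at most $C^{j+1}\Delta$ in absolute value. By (5.11) and another translation,

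$$\sup_{\xi\in\Xi_2}\|f_{\tilde G,\xi}/f_{G,\xi}-1\|_V\lessapprox\varrho . \tag{5.15}$$

Finally, for $\xi\in\Xi_2$ put $\psi=f_{G,\xi}/f_\sigma$ and $\tilde\psi=f_{\tilde G,\xi}/\tilde f_\sigma$. Then

$$F_\gamma(y;\xi)=\int_{-\infty}^y\psi\,dF_\sigma\Big/\int\psi\,dF_\sigma,$$

and likewise for $\tilde\gamma$, with denominators bounded below. By (5.14) and (5.15), $\int|\tilde\psi-\psi|\,d\tilde F_\sigma\lessapprox\varrho$. Together with (5.13), this gives $\|F_{\tilde\gamma}(\cdot\,;\xi)-F_\gamma(\cdot\,;\xi)\|_\infty\lessapprox\varrho$, uniformly in $\xi$. ∎

### 5.5. Proof of Theorem 2

We may assume that $n$ is large, so that each fold satisfies Assumption 2 with adjusted constants.

*The left inverse.* Suppose that $J_{\gamma,\xi}v=0$ on $[z_0,z_0+1]$, with $\xi\in\Xi_0$. Differentiating in $z$ shows that $v\cdot\nabla_\xi f$ is a multiple of $f$ on this interval, and hence everywhere. Integration against $1,z,z^2$ gives $v=0$.

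The set $\Gamma\times\Xi_0$ is compact when $G$ has the weak topology and $p$ the weak-star topology, and the Gram matrix of $J$ is continuous on it. So $J^+_{\gamma,\xi}$ is uniformly bounded and uniformly Lipschitz in $\xi$.

*A crude rate.* Choose a grid of $O(n^2)$ values of $z$ between which every $F_{\sigma_i}$ increases by at most $1/n$. Hoeffding's inequality, a union bound and monotonicity show that $\Lambda(\gamma,\xi)\le C\sqrt{\log n}$ with probability at least $1-n^{-2}$. We work on this event, which we call $\Omega$.

Put $r_\sigma=F_{\hat\gamma}(\cdot\,;\hat\xi(\sigma))-F_\sigma$. By the definition of the pilot, every block $I$ satisfies

$$\Big\|\sum_{i\in I}r_{\sigma_i}\Big\|_\infty\le C\sqrt{|I|\log n}. \tag{5.16}$$

The map $\sigma\mapsto r_\sigma(z)$ is Lipschitz, uniformly in $z$. If its absolute value reaches $A$, it keeps its sign and exceeds $A/2$ in absolute value on an interval of length $cA$. Either $cA<n^{-1/2}$, or (5.16) gives $A\sqrt{nA}\le C\sqrt{\log n}$. Hence $\sup_\sigma\|r_\sigma\|_\infty\le C(\log n/n)^{1/3}$. Writing $d=d(\gamma,\hat\gamma)$, Proposition 2 yields

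$$\sup_\sigma|\hat\xi(\sigma)-\xi(\sigma)|+d\le Cn^{-0.3}. \tag{5.17}$$

*Removing the error in $\hat\xi$.* Define

$$g_\sigma=F_{\hat\gamma}(\cdot\,;\xi(\sigma))-F_\sigma,\qquad J_\sigma=J_{\hat\gamma,\xi(\sigma)},\qquad \Pi_\sigma=\mathrm{Id}-J_\sigma J_\sigma^+ .$$

As operators on bounded functions, the $\Pi_\sigma$ are uniformly bounded and Lipschitz in $\sigma$. Since $\Pi_\sigma J_\sigma=0$, Taylor's theorem and (5.17) give $\Pi_\sigma r_\sigma=\Pi_\sigma g_\sigma+O(n^{-0.6})$. By summation by parts, (5.16) also holds with $\Pi_{\sigma_i}r_{\sigma_i}$ in place of $r_{\sigma_i}$.

On $\Xi_2$, the difference $F_{\hat\gamma}-F_\gamma$ is bounded by $d$ and has bounded $\xi$-derivatives of every order. The Landau–Kolmogorov interpolation inequality bounds its $\xi$-gradient by $C_\kappa d^{1-\kappa}$. So $\sigma\mapsto\Pi_\sigma g_\sigma$ has Lipschitz constant at most $C_\kappa d^{1-\kappa}$. Averaging over a window of length $n^{-\tau}$, where $0<\tau<1/4$, gives

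$$\sup_\sigma\|\Pi_\sigma g_\sigma\|_\infty\le Cn^{-1/2+\tau}+C_\kappa n^{-\tau}d^{1-\kappa}.$$

Now set $\tilde\xi(\sigma)=\xi(\sigma)-J_\sigma^+g_\sigma$, which lies in $\Xi_1$ for large $n$. Then

$$F_{\hat\gamma}(\cdot\,;\tilde\xi(\sigma))-F_\sigma=\Pi_\sigma g_\sigma+O(n^{-0.6}).$$

Applying Proposition 2 to $(\hat\gamma,\tilde\xi)$ gives

$$d\le C_\kappa\big(n^{-1/2+\tau}+n^{-\tau}d^{1-\kappa}\big)^{1-\kappa}.$$

Take $\kappa=\tau/4$. If $d\ge n^{-1/2}$, the second term contributes at most $C_\kappa n^{\kappa-\tau(1-\kappa)}d=o(d)$ and can be absorbed on the left. In either case $d\le C_\tau n^{-1/2+2\tau}$. ∎

### 5.6. Proof of Theorem 3

*(a)* Choose $\epsilon$ and $\kappa$ so small that $(1/2-\epsilon)(1-\kappa)\ge\alpha/(2\alpha+1)$. Given the first fold, the $Y_i$ are independent and uniformly bounded. On $\Omega$, Taylor's theorem, (5.17) and Theorem 2 show that their conditional means are

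$$\xi(\sigma_i)+O\big(d+|\hat\xi(\sigma_i)-\xi(\sigma_i)|^2\big)=\xi(\sigma_i)+O(h^\alpha).$$

A polynomial of fixed degree exceeds half its maximum modulus on a subinterval of length $ch$ of the smoothing window. By Assumption 2, the normalized local Gram matrix is therefore bounded below. So the local polynomial weights are $O(1/(nh))$, only $O(nh)$ of them are nonzero, and they reproduce polynomials of degree $\lceil\alpha\rceil-1$. The bias is then $O(h^\alpha)$ and the fourth central moment is $O((nh)^{-2})$. Since $\mathbb P(\Omega^c)\le n^{-2}$,

$$\sup_\sigma\mathbb E|\check\xi(\sigma)-\xi(\sigma)|^4\le Ch^{4\alpha}. \tag{5.18}$$

Differentiating the posterior mean gives $|\nabla_\xi\delta_{\hat G,\xi}(z)|\le C(1+|z|)$. Next let $b=f_{\hat G,\xi}/f_{G,\xi}$, so that $\delta_{\hat G,\xi}-\delta_{G,\xi}=b'/b$. We have $|b-1|\le dV$, and every derivative of $b$ is $O(e^{C|z|})$. Interpolation on unit intervals gives $|b'/b|\le C_\kappa d^{1-\kappa}V$. Thus, on $\Omega$,

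$$|\hat\delta_i-\delta_i^\pi|\le C(1+|Z_i|)\,|\check\xi(\sigma_i)-\xi(\sigma_i)|+Ch^\alpha V(Z_i).$$

Off $\Omega$ the left side is bounded. Both $\mathbb EZ_i^4$ and $\mathbb EV(Z_i)^2$ are bounded, so the Cauchy–Schwarz inequality and (5.18) give $\mathbb E(\hat\delta_i-\delta_i^\pi)^2\le Ch^{2\alpha}$ for every $i$.

*(b)* We use Assouad's argument. Fix $t(\sigma)=1+\sigma-\sigma_l$. Let $\psi:\mathbb R\to[0,1]$ be smooth, supported in $[0,1]$, and equal to 1 on $[1/3,2/3]$. For binary vectors $\omega$, put

$$a_\omega(\sigma)=c_0h^\alpha\sum_{0\le j<\lfloor|S|/h\rfloor}\omega_j\,\psi\Big(\frac{\sigma-\sigma_l}{h}-j\Big).$$

For small $c_0$, every $(a_\omega,t)$ belongs to $\mathcal X_\alpha$.

Let $\omega$ and $\omega'$ differ only in coordinate $j$. The Fisher information for $a$ in one reported observation is bounded. The squared Hellinger distances between the two laws of the $Z_i$ therefore sum to at most $Cc_0^2nh^{2\alpha+1}\le1$. Consequently, for any subset of the observations, the minimum of the two joint densities has integral at least $1/8$.

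Let $g_{\omega,i}$ be the density of $Z_i$ under $\omega$. Applying the last bound to the observations other than $Z_i$ shows that any rule satisfies

$$\mathbb E_\omega(\delta_i-\delta^\pi_{\omega,i})^2+\mathbb E_{\omega'}(\delta_i-\delta^\pi_{\omega',i})^2\ge\frac1{16}\int(\delta^\pi_{\omega,i}-\delta^\pi_{\omega',i})^2\min(g_{\omega,i},g_{\omega',i}).$$

Now $\partial_a\delta_{G,\xi}(z)=1-\operatorname{Var}(u\mid z)$, which tends to 1 as $z\to\infty$, uniformly on $\Xi_0$. It exceeds $1/2$ on some fixed unit interval in $[z_0,\infty)$, where both densities are bounded below. So the right side is at least $c_\gamma h^{2\alpha}$ whenever $\sigma_i$ lies in the middle third of the $j$th bump. By Assumption 2, a fixed fraction of the units lie in these middle thirds. Summing over them and averaging over $\omega$ completes the proof. ∎

## References

Andrews, I. and M. Kasy (2019). Identification of and correction for publication bias. *American Economic Review 109*, 2766–2794.

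Brown, L. D. and E. Greenshtein (2009). Nonparametric empirical Bayes and compound decision approaches to estimation of a high-dimensional vector of normal means. *Ann. Statist. 37*, 1685–1704.

Chen, H., J. Guan, E. van Zwet, and N. Ignatiadis (2025). Empirical Bayes learning from selectively reported confidence intervals. arXiv:2512.13622.

Chen, J. (2026). Empirical Bayes when estimation precision predicts parameters. *Econometrica*. arXiv:2212.14444.

Chen, J. and Y. Wu (2026). Sharp regret–Hellinger bounds and optimal rates for Gaussian empirical Bayes via polynomial approximation. arXiv:2605.02070.

Dawid, A. P. (1994). Selection paradoxes of Bayesian inference. In *Multivariate Analysis and Its Applications*, IMS Lecture Notes 24, pp. 211–220.

Efron, B. (2011). Tweedie's formula and selection bias. *J. Amer. Statist. Assoc. 106*, 1602–1614.

Egger, M., G. Davey Smith, M. Schneider, and C. Minder (1997). Bias in meta-analysis detected by a simple, graphical test. *BMJ 315*, 629–634.

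Fu, L. J., G. M. James, and W. Sun. Nonparametric empirical Bayes Tweedie's estimator for normal means with heteroscedastic errors. Manuscript.

Hairer, M. and J. C. Mattingly (2011). Yet another look at Harris' ergodic theorem for Markov chains. In *Seminar on Stochastic Analysis, Random Fields and Applications VI*, pp. 109–117. Birkhäuser.

Hedges, L. V. (1992). Modeling publication selection effects in meta-analysis. *Statist. Sci. 7*, 246–255.

Ignatiadis, N. and S. Kankanala (2026). Compound decisions and empirical Bayes via Bayesian nonparametrics. arXiv:2602.20115.

Jiang, W. and C.-H. Zhang (2009). General maximum likelihood empirical Bayes estimation of normal means. *Ann. Statist. 37*, 1647–1684.

Lau, J., J. P. A. Ioannidis, N. Terrin, C. H. Schmid, and I. Olkin (2006). The case of the misleading funnel plot. *BMJ 333*, 597–600.

Levin, B. Ja. (1980). *Distribution of Zeros of Entire Functions* (revised ed.). American Mathematical Society.

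Nemirovski, A. S. (1985). Nonparametric estimation of smooth regression functions. *Soviet J. Comput. Systems Sci. 23*, 1–11.

Robbins, H. (1956). An empirical Bayes approach to statistics. *Proc. Third Berkeley Symp. Math. Statist. Probab. 1*, 157–163.

Ross, S. (2015). The recovery theorem. *Journal of Finance 70*, 615–648.

Vu, P. and S. Faridani (2026). How replicable are statistically significant findings? arXiv:2608.23257.

Xu, G., H. Liu, L. Tong, and T. Kailath (1995). A least-squares approach to blind channel identification. *IEEE Trans. Signal Process. 43*, 2982–2993.
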